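\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator\cl{cl}
\DeclareMathOperator\conv{conv}

\begin{document}

\title{A sharp complexity threshold for projectively self-concordant constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Consider a convex program with an explicit coupling set and $m$ constraints, each accessed through a projectively self-concordant barrier with parameter $\gamma$. The constraint sets are bounded, or more generally their barriers extend to barriers on their conic extensions. The number of rounds of barrier evaluations used by path-following methods grows like $\sqrt m$. We show that for $\gamma < 1/\sqrt2$ the dependence on $m$ can be removed altogether. Relative accuracy $\varepsilon$ is reached in $O(\log(R/\varepsilon))$ rounds, where $R$ measures the centrality of the starting point and the constant depends only on $\gamma$. A round needs logarithmically many evaluations per constraint and at most one minimization over the coupling set under second-order cone constraints. The value $1/\sqrt2$ is the exact threshold. At $\gamma = 1/\sqrt2$ more than $m^{\beta}$ rounds are necessary for every $\beta < 1/4$, and at larger $\gamma$ for every $\beta < 1/2$. These lower bounds hold at accuracy $1/m$, for constraints of large but fixed dimension, and for randomized methods with polynomially many evaluations per round. All bounds count oracle rounds rather than arithmetic operations.
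\end{abstract}

\section{Introduction}

In the theory of interior-point methods the parameters of the individual barriers add up, and the iteration bound is proportional to the square root of their sum \cite{NesNem94}. Thus $m$ constraints contribute a factor $\sqrt m$, however simple each of them is. In this paper we determine, in terms of the barrier parameter, when the number of barrier evaluations per constraint can be made independent of $m$. The answer uses the following notion, due to Hildebrand \cite{Hildebrand19}. A convex set is called \emph{regular} if it is closed, has interior points, and contains no line.

\begin{definition} \label{def:psc}
Let $X \subset \mathbb R^n$ be a regular convex set with interior $X^o$. For a $C^3$ function $f$ on $X^o$ put
\[ G[h,h] = f''[h,h] - (f'[h])^2, \quad C[h,h,h] = f'''[h,h,h] - 6f''[h,h]f'[h] + 4(f'[h])^3.
\]
The function $f$ is a \emph{projectively self-concordant barrier} with parameter $\gamma \geq 0$ if it tends to $+\infty$ at $\partial X$, the form $G$ is positive definite, and $|C[h,h,h]| \leq 2\gamma(G[h,h])^{3/2}$ at all points and for all $h$.
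\end{definition}

Throughout, $\nu \geq 2$ and $\gamma \geq 0$ are linked by the increasing bijection $\gamma = \frac{\nu-2}{\sqrt{\nu-1}}$, under which $\nu = 3$ corresponds to $\gamma = 1/\sqrt2$. The \emph{conic extensions} of $X$ and $f$ are
\[ K = \cl\{ (w_0,w_0x) \mid w_0 > 0,\ x \in X \}, \qquad F(w_0,w_0x) = \nu(f(x) - \log w_0).
\]
By \cite[Theorem 1.5]{Hildebrand19}, the two conditions on $G$ and $C$ hold if and only if $F'' \succ 0$ and $|F'''[h,h,h]| \leq 2(F''[h,h])^{3/2}$ on $K^o$. We call $(X,f)$ a \emph{$\gamma$-constraint} if in addition $F$ tends to $+\infty$ at every point of $\partial K$, so that $F$ is a logarithmically homogeneous self-concordant barrier on $K$ with parameter $\nu$. For bounded $X$ this addition is automatic.

We study the programs
\begin{equation} \label{program}
\min\ \langle c,x \rangle: \qquad x = (x_1,\dots,x_m) \in Q, \quad x_i \in X_i, \quad i = 1,\dots,m,
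\end{equation}
where $Q$ is a closed convex set and $(X_i,f_i)$ is a $\gamma_i$-constraint. Constraints on overlapping groups of variables are covered by duplicating the variables and putting the resulting equations into $Q$.

\begin{definition} \label{def:model}
A \emph{method} for \eqref{program} is given $c$, $Q$, the parameters $\gamma_i$, a point $x^0 \in Q$ with $x_i^0 \in X_i^o$, and a number $R \geq 2$ such that
\begin{equation} \label{centrality}
x_i^0 + \frac{x_i^0 - y_i}{R-1} \in X_i \qquad \mbox{for all feasible $y$ and all $i$.}
\end{equation}
It learns about the constraints through \emph{queries} $(i,y_i)$. The answer is either that $y_i \notin X_i^o$, or the value and all existing derivatives of $f_i$ at $y_i$. A \emph{round} is a batch of queries chosen before any of them is answered. Computations between rounds are not counted. For $\varepsilon \in (0,\frac12]$, an \emph{$\varepsilon$-solution} is a feasible point whose objective value exceeds the minimum by at most $\varepsilon V$, where $V$ is the difference between the maximum and the minimum of the objective on the feasible set.
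\end{definition}

Condition \eqref{centrality} makes the feasible set compact, see Section \ref{sec:conic}. If all $\gamma_i$ equal $\gamma$, then path-following finds an $\varepsilon$-solution in $O(\sqrt{m\nu}\log(m\nu R/\varepsilon))$ rounds, see Lemma \ref{lem:classical}. In \cite{Hildebrand19} projective self-concordance is used to lengthen the steps of such a method, and it is suggested that the associated quadratic approximations of the domain could lead to methods of a different kind. Our first result provides one.

\begin{theorem} \label{thm:upper}
For every $\gamma < 1/\sqrt2$ there are a constant $C_{\gamma}$ and a deterministic method which finds an $\varepsilon$-solution of every program \eqref{program} with $\gamma$-constraints in at most $C_{\gamma}\log(R/\varepsilon)$ rounds. Each round has at most $C_{\gamma}\log(R/\varepsilon)$ queries per constraint, and only gradients and Hessians are used. Besides Newton steps on the individual constraints, the method performs at most $C_{\gamma}\log(1/\varepsilon)$ minimizations of the objective over $Q$ under second-order cone constraints.
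\end{theorem}

The constant depends neither on $m$, nor on the dimensions of the sets, nor on $Q$. No smoothness or strong convexity of the sets is assumed beyond the existence of the barriers. Our second result shows that the restriction on $\gamma$ cannot be relaxed, not even to a non-strict inequality.

\begin{theorem} \label{thm:lower}
Let either $\gamma = 1/\sqrt2$ and $\beta < \frac14$, or $\gamma > 1/\sqrt2$ and $\beta < \frac12$, and let $\alpha \in \mathbb N$. Then there is a dimension $d$ such that for all sufficiently large $m$ there is a finite family of programs \eqref{program} with the following properties.
\begin{itemize}
\item Each program has $m$ bounded $\gamma$-constraints in $\mathbb R^d$. The programs share the data $c$, $Q$, $x^0$ and $R = 3$, and $Q$ is a linear image of a polytope described by $m^{O(1)}$ linear constraints.
\item Every randomized method with at most $m^{\beta}$ rounds of at most $m^{\alpha}$ queries each fails, on some program of the family, to return a $\frac1m$-solution with probability at least $\frac12$.
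\end{itemize}
\end{theorem}

The two theorems combine as follows.

\begin{corollary} \label{cor:threshold}
Fix $\gamma \geq 0$ and consider methods whose number of queries per round is polynomial in $mR/\varepsilon$. The programs \eqref{program} with $\gamma$-constraints can all be solved in a number of rounds which is polynomial in $\log(mR/\varepsilon)$ if and only if $\gamma < 1/\sqrt2$. For $\gamma > 1/\sqrt2$ the exponent $\frac12$ of $m$ in the path-following bound cannot be lowered. \qed
\end{corollary}

The threshold has a geometric explanation. If $\nu < 3$, then among any three vectors of $K$ one is dominated by a fixed multiple of the sum of the other two. We deduce that the values of the barrier derivatives along one segment ending in $x$ determine the feasible part of $X$ up to a bounded homothety with center $x$, no matter how close $x$ is to the boundary. Such an approximation loses nothing when direct products are formed. At $\nu = 3$ the set may have a conical vertex. We show that some of the boundary rays issuing from the vertex can then be cut off without raising the parameter and without changing the barrier in the other directions. Many such hidden dents, suitably coupled, can only be found one after another.

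Let us relate these results to earlier work. Optimizing over inner approximations of the blocks goes back to Dantzig and Wolfe \cite{DantzigWolfe60}. Reductions to a logarithmic number of simpler problems are known for separable objectives under linear constraints \cite{HochbaumShanthikumar90}, where the size of the sub-problems depends on the subdeterminants of the constraint matrix, and for $\ell_p$-regression \cite{AKPS19}. The outer loop of our method is an iterative refinement in the spirit of these papers. The moving balls method \cite{AST10} also uses quadratic inner approximations, but relies on Euclidean Lipschitz constants. For general blocks with separation oracles, the total number of queries can be made nearly linear in the total dimension \cite{DJLPY22}; those queries are made sequentially. Lower bounds for parallel convex optimization were proven in \cite{Nemirovski94,BalkanskiSinger18,DiakonikolasGuzman18,BJLLS19}. They concern one unknown function of many variables, while here the unknown sets have fixed dimension and carry barriers with a prescribed parameter. We take from these papers the argument which bounds the information gained in a round. Projective self-concordance has recently been used to find the optimal parameter of the power cone \cite{ZhangFuDai26}. We know of no earlier result in which its parameter changes the order of a complexity bound.

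In Section \ref{sec:conic} we derive the domination property from the inequality $\nu < 3$. In Section \ref{sec:inner} we turn it into an inner approximation of the set.

In Section \ref{sec:method} we prove Theorem \ref{thm:upper}. In Section \ref{sec:path} we combine the method with path-following. For a program with constraints of both kinds, those below the threshold then drop out of the sum of the parameters.

In Section \ref{sec:construction} we construct barriers on dented sets, and in Section \ref{sec:lower} we use them to prove Theorem \ref{thm:lower}.

Section \ref{sec:examples} contains examples, and Section \ref{sec:outlook} lists what remains open.

\section{Barriers on the conic extension} \label{sec:conic}

Let $(X,f)$ be a $\gamma$-constraint with conic extension $(K,F)$. We write $v \preceq w$ for $w - v \in K$. For $x \in X$ put $\hat x = (1,x)$, and let $e(w) = w_0$ be the first coordinate of $w$. The functional $e$ is nonnegative on $K$. Condition \eqref{centrality} says that
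\begin{equation} \label{centrality2}
0 \preceq \hat y_i \preceq R\hat x_i^0 \qquad \mbox{for all feasible } y.
\end{equation}
Order intervals of a regular cone are compact, and hence so is the feasible set.

For $w \in K^o$ let $s(w) = -F'(w)$ and $\|h\|_w = \sqrt{F''(w)[h,h]}$. We use the following standard facts \cite[Sections 2.1 and 2.3]{NesNem94}:
\begin{align}
& F''(w)w = s(w), \qquad \langle s(w),w \rangle = \nu, \label{euler} \\
& h \preceq \|h\|_w \cdot w \quad \mbox{for all } h, \label{dikin} \\
& \|v\|_w \leq \langle s(w),v \rangle \quad \mbox{for all } v \in K. \label{recession}
\end{align}
Applying \eqref{recession} to $\eta w + h$ and $\eta w - h$ gives
\begin{equation} \label{order_norm}
-\eta w \preceq h \preceq \eta w \quad \Rightarrow \quad \|h\|_w \leq \eta\nu.
\end{equation}

Define the second-order cone
\[ D(w) = \left\{ v \mid \sqrt{\nu-1}\,\|v\|_w \leq \langle s(w),v \rangle \right\}.
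\]
Its section by the hyperplane $e = 1$ is the closure of the Dikin set of \cite[Section 3]{Hildebrand19}. We recall the two inclusions that we need.

\begin{lemma} \label{lem:dikin_cone}
We have $\{ w + h \mid \|h\|_w \leq 1 \} \subset D(w) \subset K$.
\end{lemma}

\emph{Proof:}
Let $\|h\|_w \leq 1$ and $a = \langle s(w),h \rangle$. By \eqref{euler} we have $|a| \leq \sqrt{\nu}$, so $\langle s(w),w+h \rangle = \nu + a > 0$, and
\[ (\nu-1)\|w+h\|_w^2 \leq (\nu-1)(\nu+2a+1) = (\nu+a)^2 - (a+1)^2.
\]
This gives the first inclusion. For non-zero $v \in D(w)$ put $\tau = \langle s(w),v \rangle/\|v\|_w^2 > 0$. Then $\|w - \tau v\|_w^2 = \nu - \langle s(w),v \rangle^2/\|v\|_w^2 \leq 1$, and $\tau v \in K$ by \eqref{dikin}.
\qed

\begin{definition} \label{def:thin}
Let $\kappa \geq 1$. The cone $K$ is \emph{$\kappa$-thin} if any three vectors of $K$ can be numbered so that $v_1 \preceq \kappa(v_2+v_3)$, or equivalently $v_1 \preceq \frac{\kappa}{\kappa+1}(v_1+v_2+v_3)$.
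\end{definition}

The next lemma is a quantitative form of the classical argument that a corner forces a large barrier parameter \cite[Prop.~2.3.6]{NesNem94}. It is the only place where $\gamma < 1/\sqrt2$ is used.

\begin{lemma} \label{lem:thin}
If $\nu < 3$, then $K$ is $\kappa$-thin with $\kappa = \frac{\nu}{3-\nu}$.
\end{lemma}

\emph{Proof:}
Since $K$ is closed, it suffices to treat $v_1,v_2,v_3 \in K^o$. Let $w$ be their sum. The three numbers $\langle s(w),v_k \rangle$ add up to $\nu$, so we may assume $\langle s(w),v_1 \rangle \leq \frac{\nu}{3}$. Then \eqref{dikin} and \eqref{recession} give $v_1 \preceq \frac{\nu}{3}w$, and $\frac{\nu}{3} = \frac{\kappa}{\kappa+1}$.
\qed

\section{Inner approximations} \label{sec:inner}

In this section $K$ is $\kappa$-thin and $\nu \geq 2$ is arbitrary. We fix the constants
\begin{equation} \label{constants}
E = 3\nu^2, \quad \eta = \frac{1}{6\nu}, \quad k_0 = \left\lceil (\kappa+1)\log\frac{\kappa^2}{\eta} \right\rceil, \quad \theta = \frac{\eta}{\kappa^2(E+2)(5\kappa)^{k_0}}.
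\end{equation}
Consider vectors $x \in K^o$ and $y,z \in K$ satisfying
\begin{equation} \label{xyz}
e(x) = e(y) = 1, \qquad e(z) \leq E, \qquad y \preceq z.
\end{equation}
In the application $x$ is the current iterate, $y$ is the unknown solution, and $z$ is a central vector computed in advance. We first show that, up to a bounded multiple of $x$, the vector $y$ is nearly proportional to $z$.

\begin{lemma} \label{lem:sandwich}
There is $l \in [0,1]$ such that $\theta lz - \eta x \preceq \theta y \preceq (1+\eta)\theta lz + \eta x$.
\end{lemma}

\emph{Proof:}
We construct successively tighter relations
\begin{equation} \label{sandwich}
lz - Ax \preceq y \preceq uz + Ax, \qquad 0 \leq l \leq u \leq 1, \quad A \geq E.
\end{equation}

Put $A_0 = \kappa(E+2)$, and apply thinness to $A_0x$, $y$, $\lambda z$ for $\lambda \in [0,\kappa^{-1}]$. The relation $A_0x \preceq \kappa(y + \lambda z)$ is impossible, since applying $e$ would give $A_0 \leq \kappa(1+E)$. Hence for every such $\lambda$
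\[ y \preceq \kappa(A_0x + \lambda z) \qquad \mbox{or} \qquad \lambda z \preceq \kappa(A_0x + y).
\]
The first relation holds at $\lambda = \kappa^{-1}$, the second at $\lambda = 0$, and each holds on a closed set. As the interval is connected, both hold at some $\lambda_0$. This yields \eqref{sandwich} with $A = \kappa A_0$, $l = \lambda_0/\kappa$, and $u = \kappa\lambda_0 = \kappa^2l$.

Now assume \eqref{sandwich}, and apply thinness to
\[ v_1 = y + Ax - lz, \qquad v_2 = uz + Ax - y, \qquad v_3 = 4\kappa Ax.
\]
We have $v_1 + v_2 = 2Ax + (u-l)z$, so $e(v_1+v_2) \leq 3A$, which excludes $v_3 \preceq \kappa(v_1+v_2)$. With $q = \frac{\kappa}{\kappa+1}$ it follows that
\[ v_k \preceq (2+4\kappa)Ax + q(u-l)z \qquad \mbox{for } k = 1 \mbox{ or } k = 2.
\]
For $k = 1$ we get $y \preceq (l + q(u-l))z + 5\kappa Ax$. For $k = 2$ we get $y \succeq (u - q(u-l))z - 5\kappa Ax$. In both cases \eqref{sandwich} holds with $5\kappa A$ in place of $A$, and with a sub-interval of $[l,u]$ of length $q(u-l)$ in place of $[l,u]$.

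The number $l$ never decreases, and $q^{k_0}\kappa^2 \leq \eta$. After $k_0$ repetitions we therefore have $u - l \leq \eta l$ and $A = \eta/\theta$. Multiplying \eqref{sandwich} by $\theta$ finishes the proof.
\qed

\begin{lemma} \label{lem:inner}
Let $J \in \mathbb N$ be such that $(1+\eta)^{-J}z \preceq \eta x$, and put
\[ \mathcal M_J = \{0\} \cup \{ (1+\eta)^{-k} \mid k = 0,\dots,J \}.
\]
Then for every $y$ satisfying \eqref{xyz} there is $\mu \in \mathcal M_J$ with $x + \theta y \in D(x + \mu z)$.
\end{lemma}

\emph{Proof:}
Take $l$ from Lemma \ref{lem:sandwich}, and let $\mu$ be the largest element of $\mathcal M_J$ not exceeding $\theta l$. Put $w = x + \mu z$ and $h = \theta y - \mu z$, so that $x + \theta y = w + h$. Then
\[ -\eta x \preceq h \preceq \eta x + ((1+\eta)\theta l - \mu)z.
\]
If $\mu > 0$, then $\theta l \leq (1+\eta)\mu$, and the last summand is dominated by $3\eta\mu z$. If $\mu = 0$, then $\theta l < (1+\eta)^{-J}$, and it is dominated by $2\eta x$. In both cases $-3\eta w \preceq h \preceq 3\eta w$. Hence $\|h\|_w \leq \frac12$ by \eqref{order_norm}, and Lemma \ref{lem:dikin_cone} applies.
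\qed

\section{A sequential second-order cone method} \label{sec:method}

In view of Lemma \ref{lem:thin}, Theorem \ref{thm:upper} is a special case of the following statement.

\begin{theorem} \label{thm:thin}
Let $\gamma \geq 0$ and $\kappa \geq 1$ be arbitrary. The conclusions of Theorem \ref{thm:upper} hold, with a constant depending only on $\gamma$ and $\kappa$, for all programs \eqref{program} with $\gamma$-constraints whose conic extensions are $\kappa$-thin.
\end{theorem}

We start by computing the central vectors. This is done for all constraints simultaneously and does not involve $Q$.

\begin{lemma} \label{lem:center}
In $O(\nu\log R)$ rounds with one query per constraint one finds vectors $z_i \in K_i$ such that $e(z_i) \leq E$, $z_i \preceq ER\hat x_i^0$, and $\hat y_i \preceq z_i$ for all feasible $y$.
\end{lemma}

\emph{Proof:}
We drop the index $i$. Put $b = s(\hat x^0) + Re$ and $\Psi(w) = F(w) + \langle b,w \rangle$. By convexity of $F$ and \eqref{euler} we have $\Psi \geq F(\hat x^0) + \nu$ on $K^o$, while
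\[ \Psi(R^{-1}\hat x^0) = F(\hat x^0) + \nu\log R + R^{-1}\nu + 1.
\]
A damped Newton step lowers $\Psi$ by an absolute constant as long as the Newton decrement exceeds $\frac14$ \cite[Section 2.2]{NesNem94}. Starting from $R^{-1}\hat x^0$, we thus reach in $O(\nu\log R)$ steps a point $w$ with $|\langle b - s(w),h \rangle| \leq \frac14\|h\|_w$ for all $h$. By \eqref{recession},
\[ \tfrac34\langle s(w),v \rangle \leq \langle b,v \rangle \leq \tfrac54\langle s(w),v \rangle \qquad \mbox{for all } v \in K.
\]

Put $z = 2\nu Rw$. For feasible $y$ we have $\langle b,\hat y \rangle \leq (\nu+1)R$ by \eqref{centrality2}, and hence $\langle s(w),\hat y \rangle \leq 2\nu R$. So $\hat y \preceq z$ by \eqref{dikin} and \eqref{recession}. Further,
\[ \langle s(\hat x^0),z \rangle + Re(z) = \langle b,z \rangle \leq \tfrac52\nu^2R \leq ER.
\]
Both summands on the left are nonnegative. This gives $e(z) \leq E$, and also $z \preceq ER\hat x^0$ by \eqref{dikin} and \eqref{recession} at $\hat x^0$.
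\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:thin}):
Compute the $z_i$, and perform the following iteration for $k = 0,1,\dots$. Let $J_k$ be the least integer with $(1+\eta)^{J_k} \geq 2^kER/\eta$.
\begin{itemize}
\item[(1)] In one round, obtain the gradients and Hessians which define the cones
\[ I_i^k = D(\hat x_i^0) + \sum_{\mu \in \mathcal M_{J_k}} D(\hat x_i^k + \mu z_i), \qquad i = 1,\dots,m.
\]
\item[(2)] Find a minimizer $y^k$ of $\langle c,y \rangle$ subject to $y \in Q$ and $\hat y_i \in I_i^k$ for all $i$.
\item[(3)] Put $x^{k+1} = \frac12(x^k + y^k)$.
\end{itemize}
The derivatives of $F_i$ at a point $(w_0,w_0x)$ are obtained from the query $(i,x)$. The cone $I_i^k$ is a finite sum of closed sub-cones of the regular cone $K_i$, and so it is a closed sub-cone of $K_i$. The problem in step (2) therefore has a compact feasible set, which contains $x^0$ and consists of feasible points of \eqref{program}. In particular, all iterates are feasible.

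By step (3) we have $\hat x_i^k \succeq 2^{-k}\hat x_i^0$. Hence $\hat x_i^k \in K_i^o$, and $(1+\eta)^{-J_k}z_i \preceq \eta\hat x_i^k$ by Lemma \ref{lem:center}. Let $x^*$ be a solution of \eqref{program}. Lemma \ref{lem:inner} gives $\hat x_i^k + \theta\hat x_i^* \in I_i^k$, with the same $\theta$ for all $i$. The point $\frac{x^k + \theta x^*}{1+\theta}$ lies in $Q$ by convexity, so it is feasible in step (2). For $\Delta_k = \langle c,x^k - x^* \rangle$ we obtain
\begin{equation} \label{contraction}
\Delta_{k+1} \leq \frac12\left( 1 + \frac{1}{1+\theta} \right)\Delta_k \leq \left( 1 - \frac{\theta}{4} \right)\Delta_k.
\end{equation}
As $\Delta_0 \leq V$, an $\varepsilon$-solution is reached after $\lceil 4\theta^{-1}\log(1/\varepsilon) \rceil$ iterations. During these iterations $J_k$ is bounded by a multiple of $\log(R/\varepsilon)$ depending only on $\nu$ and $\kappa$.
\qed

\begin{remark} \label{rem:LP}
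The proof of Lemma \ref{lem:inner} gives $\|h\|_w \leq \frac12$. One may thus replace $D(w)$ by the cone generated by any compact convex set lying between the Dikin ellipsoids of radii $\frac12$ and $1$ around $w$. By \cite{BenTalNemirovski01} there is such a set with a lifted polyhedral description of size linear in the dimension. For polyhedral $Q$ the method then solves $O(\log(1/\varepsilon))$ linear programs.
\end{remark}

\section{Combination with path-following} \label{sec:path}

The following bound is classical when $Q$ is an affine subspace \cite{NesNem94}. Explicit convex sets can be handled by constrained Newton steps, as in proximal path-following \cite{TranDinh14}. We claim no novelty for it, and include a proof which fits Definition \ref{def:model}.

\begin{lemma} \label{lem:classical}
Let $\vartheta = \sum_i \nu_i$. An $\varepsilon$-solution of \eqref{program} can be found in $O(\sqrt{\vartheta}\log(\vartheta R/\varepsilon))$ rounds with one query per constraint.
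\end{lemma}

\emph{Proof:}
The function $\Phi(x) = \sum_i F_i(\hat x_i)$ is a self-concordant barrier with parameter $\vartheta$ on the product of the $X_i$. Let $\|\cdot\|_x$ be its local norm and $\lambda = \frac{1}{20}$. Call a point $x \in Q$ in the domain of $\Phi$ \emph{$a$-centered} if
\[ \langle a + \Phi'(x),y-x \rangle \geq -\lambda\|y-x\|_x \qquad \mbox{for all } y \in Q,
\]
and \emph{nearly $a$-centered} if this holds with right-hand side $-2\lambda\|y-x\|_x - \lambda^2$.

Let $x$ be nearly $a$-centered, and let $h$ minimize $\langle a + \Phi'(x),h \rangle + \frac12\|h\|_x^2$ subject to $x + h \in Q$. Then
\[ \langle a + \Phi'(x) + \Phi''(x)h,y-x-h \rangle \geq 0 \qquad \mbox{for all } y \in Q.
\]
The choice $y = x$ gives $\|h\|_x^2 \leq 2\lambda\|h\|_x + \lambda^2$, so $\|h\|_x \leq 3\lambda$. By self-concordance, $\Phi'(x+h) - \Phi'(x) - \Phi''(x)h$ has dual norm at most $(\frac{3\lambda}{1-3\lambda})^2 < \lambda$ at $x+h$. Hence $x+h$ is $a$-centered. Since $\Phi'(x)$ has dual norm at most $\sqrt{\vartheta}$, an $a$-centered point is nearly $(1 \pm \frac{\lambda}{2\sqrt{\vartheta}})a$-centered. So in each round we can multiply $a$ by either of these two factors.

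The point $x^0$ is $a^0$-centered for $a^0 = -\Phi'(x^0)$. At any feasible point $x$ in the domain of $\Phi$, the dual norm of $a^0$ is at most $\sum_i \langle s(\hat x_i^0),\hat x_i \rangle \leq \vartheta R$, by \eqref{dikin} and \eqref{centrality2}. After $O(\sqrt{\vartheta}\log(\vartheta R))$ rounds we thus have an $a$-centered point $x$ at which $a$ has dual norm at most $\frac{\lambda}{2}$. Points $y \in Q$ with $\|y-x\|_x \leq 1$ are feasible, so $\langle c,y-x \rangle \geq -V(1 + \|y-x\|_x)$ on $Q$. It follows that $x$ is nearly $\tau c$-centered whenever $0 \leq \tau V \leq \lambda^2$.

Let $V_0$ be the range of the objective on the known set $\{ y \in Q \mid \|y - x^0\|_{x^0} \leq 1 \}$. Feasible points satisfy $\|y - x^0\|_{x^0} \leq \vartheta R$ by \eqref{centrality2} and \eqref{order_norm}, so $V_0 \leq V \leq \vartheta RV_0$. We may assume $V_0 > 0$. Increase $\tau$ from $\lambda^2/(\vartheta RV_0)$ to at least $2\vartheta/(\varepsilon V_0)$, keeping $x$ $\tau c$-centered. For feasible $y$ we then get from \eqref{euler} and \eqref{recession}
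\[ \tau\langle c,x-y \rangle \leq \langle \Phi'(x),y-x \rangle + \lambda\|y-x\|_x \leq \sum_i \big( (1+\lambda)\nu_i - (1-\lambda)\langle s(\hat x_i),\hat y_i \rangle \big) \leq 2\vartheta.
\]
Hence $x$ is an $\varepsilon$-solution.
\qed

\begin{corollary} \label{cor:mixed}
Let $\gamma < 1/\sqrt2$. For a program \eqref{program} with arbitrary parameters $\gamma_i$ put $\vartheta = 2 + \sum_{i:\,\gamma_i > \gamma}\nu_i$. Then an $\varepsilon$-solution can be found in $O(\sqrt{\vartheta}\log(\vartheta R/\varepsilon)\log(1/\varepsilon))$ rounds with $O(\log(R/\varepsilon))$ queries per constraint each, where the constants depend only on $\gamma$.
\end{corollary}

\emph{Proof:}
Let $S = \{ i \mid \gamma_i \leq \gamma \}$. Run the method of Section \ref{sec:method}, but approximate only the constraints in $S$ and keep the others in step (2). The conditions $\hat y_i \in I_i^k$, $i \in S$, are explicit and can be included in $Q$. On the variables $(y_i)_{i \in S}$ impose one redundant constraint, namely a ball centered at $(x_i^0)_{i \in S}$. A sufficient radius is known from $\|\hat y_i - \hat x_i^0\|_{\hat x_i^0} \leq \nu R$. The ball is a $0$-constraint and satisfies \eqref{centrality}. Step (2) is now a program to which Lemma \ref{lem:classical} applies with the stated $\vartheta$. We solve it to accuracy $\theta\varepsilon/4$. This adds at most $\theta\varepsilon V/8$ to the right-hand side of \eqref{contraction}, and so $\Delta_k \leq (1 - \frac{\theta}{4})^kV + \frac{\varepsilon}{2}V$.
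\qed

\section{Construction of barriers on dented sets} \label{sec:construction}

In this section we deform a truncated Lorentz cone by means of a function $\chi \geq 0$ of the direction. The deformation changes neither the set nor the barrier where $\chi$ vanishes. We denote the Euclidean norm by $|\cdot|$, and call a smooth function $\chi: \mathbb R^n \to \mathbb R_+$ \emph{$M$-flat} if its derivatives of orders 2, 3, 4 along unit vectors are at most $M$ in absolute value.

The case $\nu = 3$ is delicate, because the barrier cannot be multiplied by a constant greater than 1 to absorb the perturbation. The sign of $\chi$ is essential in the following lemma. The last step of its proof is the compatibility argument of \cite[Section 5.1]{NesNem94}, in the sharp form used in \cite{Nesterov18,FawziSaunderson22}.

\begin{lemma} \label{lem:critical}
Let $\chi$ be $1$-flat, and put $\phi(v) = 1 + |v|^2 + \frac{\chi(v)}{1-|v|^2}$ for $|v| < 1$. Then
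\[ F(w_0,\rho,y) = -\log(\rho^2 - |y|^2) - \log\left( 4w_0 - \rho\,\phi(y/\rho) \right)
\]
is a logarithmically homogeneous self-concordant barrier with parameter $3$ on the closure of the convex cone $\{ |y| < \rho,\ \rho\,\phi(y/\rho) < 4w_0 \}$.
\end{lemma}

\emph{Proof:}
Fix $v$ with $|v| < 1$ and a unit vector $k$. The line $v + tk$ meets the open unit ball in an interval $-t_- < t < t_+$, and $1 - |v+tk|^2 = (t+t_-)(t_+-t)$. Regarding $\phi$ and $\chi$ as functions of $t$, we have
\[ (t_+-t)\phi = (t_+-t)(1 + |v+tk|^2) + \frac{\chi}{t+t_-}.
\]
Differentiating three times at $t = 0$ gives
\[ t_+\phi''' - 3\phi'' = -6 - \frac{6}{t_-^4}\left( \chi - t_-\chi' + \frac{t_-^2}{2}\chi'' - \frac{t_-^3}{6}\chi''' \right).
\]
By Taylor's formula the bracket is at least $\chi(v - t_-k) - \frac{t_-^4}{24} \geq -\frac{t_-^4}{24}$. Hence $t_+\phi''' < 3\phi''$. Replacing $k$ by $-k$ gives $-t_-\phi''' < 3\phi''$. Together these inequalities imply
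\begin{equation} \label{phi_ratio}
\phi'' > 0, \qquad -\frac{1}{t_-} < \frac{\phi'''}{3\phi''} < \frac{1}{t_+}.
\end{equation}
In particular, $\phi$ and its perspective $P(\rho,y) = \rho\,\phi(y/\rho)$ are convex.

Let $H = -\log(\rho^2 - |y|^2)$. We claim that
\begin{equation} \label{compatible}
|P'''[h,h,h]| \leq 3P''[h,h]\sqrt{H''[h,h]}.
\end{equation}
By homogeneity it suffices to check this at $(1,v)$. If $h$ is a multiple of $(1,v)$, then both sides vanish. Otherwise we scale $h$ so that $h = \tau(1,v) + (0,k)$ with $|k| = 1$. On the line $(1,v) + th$ we have
\[ P = (1+\tau t)\,\phi\left( v + \frac{t}{1+\tau t}k \right), \qquad \rho^2 - |y|^2 = t_-t_+(1+\lambda_1t)(1+\lambda_2t),
\]
where $\lambda_1 = \tau + t_-^{-1}$ and $\lambda_2 = \tau - t_+^{-1}$. At $t = 0$ this gives $P'' = \phi''$, $P''' = \phi''' - 3\tau\phi''$, and $H'' = \lambda_1^2 + \lambda_2^2$. By \eqref{phi_ratio} the number $-P'''/(3P'')$ lies between $\lambda_2$ and $\lambda_1$. This proves \eqref{compatible}.

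Now let $U = 4w_0 - P$, and denote by primes the derivatives along an arbitrary direction. Put $a_1 = |U'|/U$, $a_2 = \sqrt{P''/U}$, $a_3 = \sqrt{H''}$. Then $F'' = a_1^2 + a_2^2 + a_3^2$, which is positive for non-zero directions. By \eqref{compatible} and the self-concordance of $H$,
\[ |F'''| \leq 2a_1^3 + 3a_2^2(a_1+a_3) + 2a_3^3 = 3(a_1+a_3)F'' - (a_1+a_3)^3 \leq 2(F'')^{3/2}.
\]
Since $U \leq 4w_0$, the function $F$ tends to $+\infty$ at all boundary points. It is logarithmically homogeneous of degree 3, and the cone is regular because $|y| \leq \rho \leq 4w_0$ on it.
\qed

\medskip

For $\nu > 3$ a perturbation argument suffices. It rests on the following criterion.

\begin{lemma} \label{lem:level}
Let $g: \mathbb R^n \to \mathbb R$ be a $C^3$ function with $g'' \prec 0$ such that $\{ g > 0 \}$ is non-empty and bounded. If $\sqrt{2g}\,|g'''[h,h,h]| \leq 2\gamma(-g''[h,h])^{3/2}$ on this set for all $h$, then $f = -\frac12\log g$ is a projectively self-concordant barrier on $\{ g \geq 0 \}$ with parameter $\gamma$.
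\end{lemma}

\emph{Proof:}
Differentiating $g = e^{-2f}$ along $h$ gives $G = -\frac{g''}{2g} + (f')^2 \geq -\frac{g''}{2g}$ and $C = -\frac{g'''}{2g}$.
\qed

\begin{lemma} \label{lem:supercritical}
For every $\nu > 3$ there is $M > 0$ with the following property. Let $\chi$ be $M$-flat with $\chi(0) = 0$, and put $g(v) = 1 - |v|^2 - \chi(v)$. Then
\[ F(w_0,\rho,y) = -\frac{\nu-1}{2}\log\left( \rho^2g(y/\rho) \right) - \log(4w_0 - \rho)
\]
is a logarithmically homogeneous self-concordant barrier with parameter $\nu$ on the closure of the convex cone $\{ 0 < \rho < 4w_0,\ g(y/\rho) > 0 \}$.
\end{lemma}

\emph{Proof:}
Let $\gamma' = \frac{\nu-3}{\sqrt{\nu-2}}$ and $M = \min(1,\gamma')$. Then $-g''[h,h] \geq |h|^2$ and $g \leq 1$, so Lemma \ref{lem:level} applies with parameter $\gamma'$. By \cite[Theorem 1.5]{Hildebrand19} the first summand of $F$ is a barrier with parameter $\nu-1$ on the cone over $\{ g \geq 0 \}$. In the coordinates $(\rho,y)$ and $4w_0 - \rho$, our cone is the product of that cone with a ray, and the second summand is the standard barrier on the ray.
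\qed

\medskip

Given $\gamma \geq 1/\sqrt2$, let $X_{\chi}$ be the section $w_0 = 1$ of the cone from Lemma \ref{lem:critical} if $\gamma = 1/\sqrt2$, and of the cone from Lemma \ref{lem:supercritical} otherwise. With the restriction of $\nu^{-1}F$ it is a bounded $\gamma$-constraint. Put
\[ j = 2 \quad \mbox{if } \gamma = 1/\sqrt2, \qquad j = 1 \quad \mbox{if } \gamma > 1/\sqrt2.
\]
The definitions give, on the interior and hence by continuity on the boundary,
\begin{equation} \label{dent}
(\rho,\rho v) \in X_{\chi},\ \rho > 0 \quad \Rightarrow \quad \rho^{j-1}\chi(v) \leq 4(1 - |v|^2).
\end{equation}

\section{Lower bounds} \label{sec:lower}

We now prove Theorem \ref{thm:lower}. Each program of the family hides a word. The dents located at one letter of the word indicate the next letter, and a point of $Q$ is a mixture of candidate words. The difficulty is that words which meet in a constraint with different letters produce an interior point there, and so evade the dent. We limit such meetings by letting graphs of low-degree polynomials select the constraints, as in the designs of \cite{NisanWigderson94}. We do this on many time scales at once, a device familiar from tree codes \cite{Schulman96}.

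\medskip

\emph{Parameters:} Choose $\ell \in \mathbb N$ with $\frac{\ell}{2j\ell+23} > \beta$, which is possible since $\beta < \frac{1}{2j}$. Put
\[ r = \alpha(2j\ell+23) + \ell + 1, \qquad d = r+2.
\]
Let $p$ be the largest prime with $rp^{2j\ell+23} < m$. By Bertrand's postulate,
\begin{equation} \label{m_size}
m \leq r(2p)^{2j\ell+23}.
\end{equation}
Put $T = p^{\ell}$ and $\Lambda = p^{(j-1)\ell+11}$, and let $\mathbb F_p \subset \mathbb F_{\Lambda}$ be the finite fields of these orders. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. From now on $m$, and hence $p$, is large in terms of $\gamma$, $\beta$, $\ell$, $r$.

\medskip

\emph{Letters and dents:} Let $\Sigma$ be the set of polynomials over $\mathbb F_p$ of degree less than $r$. We call its $p^r$ elements \emph{letters}. Two distinct letters agree at fewer than $r$ points of $\mathbb F_{\Lambda}$. Let $\sigma^1,\dots,\sigma^r$ be the coefficients of $\sigma \in \Sigma$, and put $\delta = \frac{1}{rp}$. Let $u_{\sigma} \in \mathbb R^{r+1}$ be the unit vector with first coordinates $\delta\sigma^1,\dots,\delta\sigma^r$ and positive last coordinate. These vectors have mutual distances at least $\delta$.

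Fix a smooth function $\psi \geq 0$ on $\mathbb R^{r+1}$ with $\psi(v) = 1$ for $|v| \leq \frac14$ and $\psi(v) = 0$ for $|v| \geq \frac13$. The function
\[ \chi_{\sigma}(v) = p^{-5}\psi\left( \delta^{-1}(v - u_{\sigma}) \right)
\]
is $O(p^{-1})$-flat and vanishes for $|v| \leq \frac12$. By Section \ref{sec:construction}, the \emph{dented} sets $X_{\chi_{\sigma}}$ and the \emph{plain} set $X_0$, which corresponds to $\chi = 0$, are bounded $\gamma$-constraints in $\mathbb R^d$. All of them contain the origin, and their interiors contain the points $(\rho,\rho v)$ with $0 < \rho \leq \frac32$, $|v| \leq \frac12$. The plain set contains all points $(1,u_{\sigma})$.

\begin{lemma} \label{lem:gate}
Let $\pi,\varphi \geq 0$, $\pi + \varphi \leq 1$, and $|u| \leq 1$. If $\pi(1,u_{\sigma}) + \varphi(1,u) \in X_{\chi_{\sigma}}$, then $\pi^j \leq 16p^5\varphi$.
\end{lemma}

\emph{Proof:}
We may assume $\rho = \pi + \varphi > 0$. Write the point as $(\rho,\rho v)$, so that $|v - u_{\sigma}| \leq 2\varphi/\rho$. If $2\varphi/\rho > \delta/4$, then $\pi^j \leq \rho < 8rp\varphi \leq 16p^5\varphi$. Otherwise $\chi_{\sigma}(v) = p^{-5}$ and $1 - |v|^2 \leq 4\varphi/\rho$, and \eqref{dent} gives $\rho^j \leq 16p^5\varphi$.
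\qed

\medskip

\emph{The explicit data:} A \emph{word} is a sequence $\omega = (\omega_0,\dots,\omega_T)$ of letters with $\omega_0 = 0$. For $0 \leq t < T$ write $t = \sum_{i=1}^{\ell}t_ip^{i-1}$ with digits $t_i \in \mathbb F_p$, and let $[t]_i = p^i\lfloor t/p^i \rfloor$. The \emph{label} of $\omega$ at time $t$ is
\[ a_t(\omega) = \left( \omega_{[t]_1}(t_1),\dots,\omega_{[t]_{\ell}}(t_{\ell}) \right) \in \mathbb F_p^{\ell}.
\]
We index constraints by the tuples
\[ (t,a,\xi,\xi',k,b), \qquad 0 \leq t < T, \quad a \in \mathbb F_p^{\ell}, \quad \xi,\xi' \in \mathbb F_{\Lambda}, \quad 1 \leq k \leq r, \quad b \in \mathbb F_p.
\]
There are $rp^{2j\ell+23} < m$ tuples. The remaining constraints are called \emph{idle}. A word $\omega$ \emph{visits} the above tuple if
\[ a = a_t(\omega), \qquad \xi' = \omega_t(\xi), \qquad b = (\omega_{t+1})^k.
\]
Let $x(\omega) \in (\mathbb R^d)^m$ have the component $(1,u_{\omega_t})$ at each visited tuple with first entry $t$, and the component $0$ everywhere else. Let $x^0$ have all components equal to $(1,0)$. Put
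\[ Q = \conv\left( \{x^0\} \cup \{ x(\omega) \mid \omega \mbox{ a word} \} \right),
\]
and let $\langle c,x \rangle$ be the first coordinate of one idle component of $x$. Every $x \in Q$ has a representation
\begin{equation} \label{mixture}
x = \zeta x^0 + \sum_{\omega}\pi(\omega)x(\omega), \qquad \zeta = \langle c,x \rangle,
\end{equation}
where $\pi$ is a nonnegative measure of total mass $1 - \zeta$ on the words.

The components of $x(\omega)$ at time $t$ depend only on the state $(\omega_{[t]_0},\dots,\omega_{[t]_{\ell}})$ and on the letter $\omega_{t+1}$. These also determine the next state, because $[t+1]_i \in \{ [t]_i,t+1 \}$. Thus the words are the paths in a layered graph with at most $Tp^{r(\ell+2)} = m^{O(1)}$ arcs, and $x(\omega)$ is a sum of vectors attached to the arcs of the path. After adding one arc for $x^0$, the set $Q$ is a linear image of the polytope of unit flows in this graph.

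\medskip

\emph{The hidden data:} The programs are indexed by the words $\omega^*$. The constraint $(t,a,\xi,\xi',k,b)$ is $X_{\chi_{\sigma}}$ with $\sigma = \omega_t^*$ if
\[ a = a_t(\omega^*), \qquad \xi' = \omega_t^*(\xi), \qquad b \neq (\omega_{t+1}^*)^k.
\]
All other constraints are plain. The word $\omega^*$ visits only plain constraints, so $x(\omega^*)$ is feasible. Hence the optimal value is $0$ and $V = 1$. Every component $(\rho,y)$ of a point of $Q$ satisfies $|y| \leq \rho \leq 1$. The point $\frac12(3-\rho,-y)$ therefore lies in all our sets, which is \eqref{centrality} with $R = 3$. This proves the first item of Theorem \ref{thm:lower}.

\begin{lemma} \label{lem:decode}
Let $x$ be a $\frac1m$-solution of the program with index $\omega^*$. Then $\pi(\omega^*) > \frac12$ in every representation \eqref{mixture}. In particular, no point is a $\frac1m$-solution of two different programs of the family.
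\end{lemma}

\emph{Proof:}
Let $0 \leq i \leq \ell$, and let $t < T$ be a multiple of $p^i$. Let $\Omega_i(t)$ be the set of words $\omega$ for which $a_t(\omega)$ and $a_t(\omega^*)$ agree in the positions $i+1,\dots,\ell$. Define
\begin{align*}
N_i(t) &= \pi\{ \omega \in \Omega_i(t) \mid \omega_t \neq \omega_t^* \}, \\
L_i(t) &= \pi\{ \omega \in \Omega_i(t) \mid \omega_t = \omega_t^*,\ \omega_{t'} \neq \omega_{t'}^* \mbox{ for some } t < t' \leq t + p^i \}.
\end{align*}
So $N_i(t)$ is the mass which enters a time window with a wrong letter, and $L_i(t)$ is the mass which enters correctly and goes wrong inside. We show by induction on $i$ that
\begin{equation} \label{leak}
L_i(t) \leq (2r)^ip^{-2}N_i(t) + (2p)^ip^{-\ell-1}.
\end{equation}

Let $i = 0$, and abbreviate $L = L_0(t)$, $N = N_0(t)$, $\sigma = \omega_t^*$. Each word counted in $N$ satisfies $\omega_t(\xi) = \sigma(\xi)$ for fewer than $r$ values $\xi \in \mathbb F_{\Lambda}$. Choose $\xi$ for which the words with this property have mass at most $rN/\Lambda$. Each word counted in $L$ visits a dented constraint $(t,a_t(\omega^*),\xi,\sigma(\xi),k,b)$, because some coefficient of its next letter is wrong. There are fewer than $rp$ such constraints. At one of them, the visiting words with $\omega_t = \sigma$ have mass at least $L/(rp)$. The other visiting words and $x^0$ contribute points of the form $(1,u)$, $|u| \leq 1$, with total weight at most $rN/\Lambda + \zeta$. Lemma \ref{lem:gate} yields
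\[ L^j \leq 16r^jp^{5+j}\left( \frac{rN}{\Lambda} + \zeta \right), \qquad \zeta \leq \frac1m \leq p^{-2j\ell-23}.
\]
For $j = 1$ and large $p$ this gives $L \leq p^{-2}N + p^{-\ell-1}$. For $j = 2$ and large $p$ it gives
\[ L^2 \leq 16r^3p^{-\ell-4}N + 16r^2p^7\zeta \leq 2p^{-\ell-3}N + p^{-2\ell-2} \leq \left( p^{-2}N + p^{-\ell-1} \right)^2.
\]
This proves \eqref{leak} for $i = 0$.

Let $i \geq 1$, and put $t^{(b)} = t + bp^{i-1}$ for $b = 0,\dots,p-1$. For every word, the positions $i+1,\dots,\ell$ of the label are the same at times $t$ and $t^{(b)}$, and position $i$ at time $t^{(b)}$ equals $\omega_t(b)$. Therefore
\[ \Omega_{i-1}(t^{(b)}) = \{ \omega \in \Omega_i(t) \mid \omega_t(b) = \omega_t^*(b) \}.
\]
A word counted in $L_i(t)$ lies in all these sets. Its first wrong letter after time $t$ occurs in some interval $(t^{(b)},t^{(b)}+p^{i-1}]$, and then the word is counted in $L_{i-1}(t^{(b)})$. A word counted in $N_{i-1}(t^{(b)})$ either has $\omega_t = \omega_t^*$ and is counted in $L_i(t)$, or it is counted in $N_i(t)$. In the latter case it belongs to $\Omega_{i-1}(t^{(b)})$ for fewer than $r$ values of $b$. Consequently
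\[ L_i(t) \leq \sum_b L_{i-1}(t^{(b)}), \qquad \sum_b N_{i-1}(t^{(b)}) \leq pL_i(t) + rN_i(t).
\]
The induction hypothesis now gives
\[ L_i(t) \leq (2r)^{i-1}p^{-2}\left( pL_i(t) + rN_i(t) \right) + p(2p)^{i-1}p^{-\ell-1}.
\]
For large $p$ the coefficient of $L_i(t)$ on the right is at most $\frac12$, and \eqref{leak} follows.

Finally take $i = \ell$ and $t = 0$. All words belong to $\Omega_{\ell}(0)$ and start with the same letter. Thus $N_{\ell}(0) = 0$, and the words different from $\omega^*$ have mass $L_{\ell}(0) \leq 2^{\ell}/p$. So $\pi(\omega^*) \geq 1 - \zeta - 2^{\ell}/p > \frac12$.
\qed

\medskip

\emph{Proof} (of Theorem \ref{thm:lower}):
It remains to prove the second item. By \eqref{m_size} and the choice of $\ell$ we have $m^{\beta} \leq T-1$ for large $m$. Consider a deterministic method with $T-1$ rounds of at most $m^{\alpha}$ queries, extended arbitrarily to answers which are inconsistent with the family. Draw $\omega_1^*,\dots,\omega_T^*$ independently and uniformly from $\Sigma$.

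Say that a query at the point $(\rho,y)$ \emph{names} the letter $\sigma$ if $\rho > 0$ and $|y/\rho - u_{\sigma}| < \delta/2$. A query names at most one letter. If it does not name $\sigma$, then its answer is the same for $X_{\chi_{\sigma}}$ as for the plain set.

We compare the true run with a simulated one. In round $i$ of the simulation, the queries to constraints with time $t < i$ are answered truthfully, and all other queries are answered as if the constraint were plain. The constraints with time $t$ depend only on $\omega_0^*,\dots,\omega_{t+1}^*$. Hence the simulated queries of round $i$ are functions of $\omega_0^*,\dots,\omega_{i-1}^*$. Such a query can receive a false answer only if it concerns a time $t \geq i$ and names $\omega_t^*$, which has probability at most $p^{-r}$. So the two runs coincide except with probability at most $Tm^{\alpha}p^{-r}$.

The output of the simulation does not depend on $\omega_T^*$. By Lemma \ref{lem:decode} it is a $\frac1m$-solution with probability at most $p^{-r}$. The true run therefore succeeds with probability at most $(Tm^{\alpha}+1)p^{-r}$, which is $O(p^{-1})$ by \eqref{m_size} and the choice of $r$. The same bound holds for a randomized method, by averaging over its random choices. For large $m$ there is thus a word $\omega^*$ for which its success probability is below $\frac12$.
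\qed

\section{Examples} \label{sec:examples}

We list some constraints to which the upper bounds apply.

\medskip

\emph{Power functions:} Let $p > 1$ be real and $P = \max(p,\frac{p}{p-1})$. The conic extension of the set $\{ (x,y) \mid y \geq |x|^p \}$ is a power cone. By \cite[Section 7]{Hildebrand19} its canonical barrier makes the set a $\gamma$-constraint with
\[ \gamma = \frac{P-2}{\sqrt{(2P-1)(P+1)}}, \qquad \nu = \frac{3P}{P+1} < 3.
\]
Theorem \ref{thm:upper} applies, and Lemma \ref{lem:thin} gives $\kappa = P$.

\medskip

\emph{Level sets:} Every set $\{ g \geq 0 \}$ which satisfies the hypothesis of Lemma \ref{lem:level} with $\gamma < 1/\sqrt2$ is covered by Theorem \ref{thm:upper}, in any dimension. Ellipsoids correspond to $\gamma = 0$.

\medskip

\emph{Hyperbolic Hilbert geometries:} Theorem \ref{thm:thin} also covers sets whose barriers have a large parameter. Recall that a metric $d$ is \emph{$\delta$-hyperbolic} if
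\[ d(x,y) + d(z,w) \leq \max\big( d(x,z)+d(y,w),\ d(x,w)+d(y,z) \big) + 2\delta
\]
for all quadruples of points.

\begin{lemma}
For every $\delta \geq 0$ there is $\kappa$ such that the conic extension of every bounded regular convex set with a $\delta$-hyperbolic Hilbert metric is $\kappa$-thin.
\end{lemma}

\emph{Proof:}
Suppose that for arbitrarily large $\kappa$ there is such a cone $K$ with a triple $v_1,v_2,v_3$ violating Definition \ref{def:thin}. Violation is an open condition, so we may assume $v_k \in K^o$. By separation there are functionals $b_k$, nonnegative on $K$, with $\langle b_k,v_k \rangle = 1$ and $\sum_{i \neq k}\langle b_k,v_i \rangle < \kappa^{-1}$. The $v_k$ are then linearly independent. In the basis which they form, the section of $K$ by their span contains $\mathbb R_+^3$. It is contained in the simplicial cone $\{ b_1,b_2,b_3 \geq 0 \}$, which tends to $\mathbb R_+^3$ as $\kappa \to \infty$.

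The Hilbert metric is compatible with sections and monotone under inclusion. The metrics of our sections therefore converge pointwise to the Hilbert metric of a triangle, which must then be $\delta$-hyperbolic. But that metric is isometric to a normed plane \cite{delaHarpe93}, a contradiction.
\qed

\medskip

Every bounded convex domain with real analytic boundary has a hyperbolic Hilbert metric \cite{Benoist03}, and every regular cone in $\mathbb R^{n+1}$ has a logarithmically homogeneous barrier with parameter at most $n+1$ \cite{Hildebrand14}. Suppose the $X_i$ are bounded projective images of finitely many such bodies, equipped with these barriers. Then the number of rounds is again independent of $m$.

\section{Outlook} \label{sec:outlook}

We have shown that the number of constraints can be removed from the bound on the number of oracle rounds exactly when the projective parameter is below $1/\sqrt2$. Three questions remain open.

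At $\gamma = 1/\sqrt2$ we have located the exponent of $m$ only in the interval $[\frac14,\frac12]$. The loss in the lower bound comes from \eqref{dent}: at this parameter value the relative depth of our dents vanishes at the vertex of the set. Moreover, our hard constraints have large dimension. Theorem \ref{thm:lower} says nothing about particular low-dimensional sets at the threshold, such as the epigraph of the exponential function.

The constant $C_{\gamma}$ obtained from \eqref{constants} is $\exp(O(\kappa\log^2\kappa))$ with $\kappa = \frac{\nu}{3-\nu}$, and it is far too large to predict practical performance. Our proof uses only a Dikin ellipsoid inside each Dikin set. We do not know whether the dependence on $\kappa$ can be made polynomial.

Finally, step (2) of our method is more expensive than the solution of a linear system. It would be interesting to know for which programs the condition $\gamma < 1/\sqrt2$ also lowers the number of linear systems that have to be solved.

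\begin{thebibliography}{99}

\bibitem{AKPS19} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{Proc.\ 30th ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem{AST10} A.~Auslender, R.~Shefi, and M.~Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. \emph{SIAM J. Optim.}, 20:3232--3259, 2010.

\bibitem{BalkanskiSinger18} E.~Balkanski and Y.~Singer. Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.

\bibitem{BenTalNemirovski01} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem{Benoist03} Y.~Benoist. Convexes hyperboliques et fonctions quasisym\'etriques. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 97:181--237, 2003.

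\bibitem{BJLLS19} S.~Bubeck, Q.~Jiang, Y.T.~Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

\bibitem{DantzigWolfe60} G.B.~Dantzig and P.~Wolfe. Decomposition principle for linear programs. \emph{Oper. Res.}, 8:101--111, 1960.

\bibitem{delaHarpe93} P.~de~la~Harpe. On Hilbert's metric for simplices. In \emph{Geometric Group Theory, Vol.~1}, pages 97--119. Cambridge University Press, 1993.

\bibitem{DiakonikolasGuzman18} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

\bibitem{DJLPY22} S.~Dong, H.~Jiang, Y.T.~Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

\bibitem{FawziSaunderson22} H.~Fawzi and J.~Saunderson. Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581, 2022.

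\bibitem{Hildebrand14} R.~Hildebrand. Canonical barriers on convex cones. \emph{Math. Oper. Res.}, 39:841--850, 2014.

\bibitem{Hildebrand19} R.~Hildebrand. Projectively self-concordant barriers on convex sets. arXiv:1909.01883, 2019.

\bibitem{HochbaumShanthikumar90} D.S.~Hochbaum and J.G.~Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 37:843--862, 1990.

\bibitem{Nemirovski94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10:451--463, 1994.

\bibitem{Nesterov18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem{NesNem94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{NisanWigderson94} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49:149--167, 1994.

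\bibitem{Schulman96} L.J.~Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory}, 42:1745--1756, 1996.

\bibitem{TranDinh14} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. An inexact proximal path-following algorithm for constrained convex minimization. \emph{SIAM J. Optim.}, 24:1718--1745, 2014.

\bibitem{ZhangFuDai26} R.-J.~Zhang, W.~Fu, and Y.-H.~Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404, 2026.

\end{thebibliography}

\end{document}
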